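\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket,enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\Zr}{\mathsf{Z}}
\newcommand{\A}{\mathcal{A}_w}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title[Sharp approximation rates of single-qubit quantum neural networks]{Sharp approximation rates of single-qubit quantum neural networks for periodic functions via Fourier interpolation}
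\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A single-qubit quantum neural network (QNN) with $N$ data uploads has $2N+1$ parameters. In one variable it can output every real trigonometric polynomial of degree $N$ that is bounded by one. In several variables almost no polynomial is an output, at any depth. We show that the correspondence between parameters and Fourier coefficients nevertheless survives as an interpolation theorem: one qubit can match prescribed Fourier coefficients exactly, with one parameter per coefficient, while keeping the remaining ones under control. This determines the approximation complexity of analytic and Gevrey periodic functions in $d\ge2$ variables, including the leading constant. If $\Vert f\Vert_\infty<1$ and the Fourier coefficients of $f$ decay like $\exp(-\Vert k\Vert^\gamma)$ with $0<\gamma\le1$, then one qubit attains uniform error $\epsilon$, without rescaling its output, with $(V+o(1))\log^{d/\gamma}(1/\epsilon)$ parameters. Here $V$ is the volume of the unit ball of $\Vert\cdot\Vert$. We prove a matching lower bound, with the same constant, for QNNs with any number of qubits and even with trainable frequencies.
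\end{abstract}

\maketitle

\section{Introduction}

Quantum neural networks (QNNs) are quantum circuits in which gates that encode an input alternate with trainable gates. As for classical neural networks, the first theoretical question about them is which functions they can approximate. The second is how many parameters and qubits they need to do so.

Universality is well understood. Multi-qubit QNNs were related to Fourier series in \cite{schuld21}, and \cite{perez21} proves that one qubit is universal if the input is multiplied by trainable weights. For fixed encoding gates, it is shown in \cite{yu22,wang23} that one qubit implements every univariate trigonometric polynomial bounded by one. The authors of \cite{yu22} also observe that in several variables such a circuit has far fewer parameters than frequencies, and they suggest that universality may fail. It was later established in \cite{perez25}, by simulating trainable weights with fixed gates; see also \cite{liu26}. The same circuits are studied under the name of multivariate quantum signal processing \cite{rossi22}. There the univariate characterization is known to break down \cite{nemeth23}, implementability can be decided by an algorithm \cite{ito24}, and univariate circuits can be composed approximately \cite{rossi23}.

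The efficient multivariate constructions use many qubits. Error bounds were obtained for functions with integrable Fourier transform in \cite{gonon23} and for H\"older functions in \cite{yu24}. A lower bound for Lipschitz functions appears in \cite{zhao24}, and \cite[Section~10.30.2]{senge26} reports the optimal number of parameters for finite smoothness up to a logarithm. Our starting point is the work of Neufeld, Schmocker and Tran \cite{nst25} on periodic functions. In one variable they implement the Jackson polynomial on one qubit. In $d$ variables they implement a polynomial of degree $n$ by a linear combination of unitaries. This takes $\mathcal O(n^{d+1})$ parameters and $\mathcal O(\log n)$ qubits, and the output must be multiplied by a factor of order $n^d$. They conclude that smoother functions need fewer parameters, and they illustrate this with the heat equation. More economical multi-qubit implementations of polynomials have since been found \cite{jing26,low26,wang26}.

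This leaves two questions. Is there a multivariate counterpart of the univariate theorem, with one qubit and no wasted parameters? And how few parameters do very smooth functions really need?

We answer the first question by asking the QNN to \emph{interpolate} a polynomial rather than to equal it. We upload the variables in the order dictated by a walk through the frequency lattice, so that each trainable gate is responsible for one Fourier coefficient. All prescribed coefficients can then be matched exactly, and the others are controlled in the same weighted norm as the target (Theorem~\ref{ThmInterp}).

This leads to an asymptotically exact answer to the second question for analytic and Gevrey functions (Theorems~\ref{ThmUpper} and~\ref{ThmLower}). For example, for functions that are holomorphic in the region $|\im x_j|<a$, $j=1,\dots,d$, the optimal number of parameters is
\[
\frac{1+o(1)}{d!}\Big(\frac2a\log\frac1\epsilon\Big)^d.
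\]
One qubit attains this number without rescaling. Additional qubits, entanglement and trainable frequencies cannot improve even the leading constant. Finally, we show that the limitation suspected in \cite{yu22} is real, but appears at a finer scale. For a generic multivariate polynomial, the error of a single qubit cannot decay faster than exponentially in the depth (Theorem~\ref{ThmLimits}).

Some of our tools come from earlier work. The ordered products that we use are multivariate versions of the nonlinear Fourier series that were linked to quantum signal processing in \cite{alexis24}. In one variable, solving for the angles by a contraction in the $\ell^1$-norm of the coefficients is due to Dong, Lin, Ni and Wang \cite{dong24}. Our lower bound uses Warren's method of counting sign patterns \cite{warren68}, which was applied to quantum circuits in \cite{caro20}.

\subsection{Notation}

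Functions on $\R^d$ are $2\pi$-periodic in each variable unless stated otherwise. We write $\widehat f(k)$, $k\in\Z^d$, for the Fourier coefficients, and we call their support the \emph{spectrum} of $f$. For finite $\Lambda\subset\Z^d$ we put $S_\Lambda f:=\sum_{k\in\Lambda}\widehat f(k)e^{\ii k\cdot x}$. The set $\Lambda$ is \emph{symmetric} if $\Lambda=-\Lambda$. The Euclidean norm and the $\ell^1$-norm are $|\cdot|$ and $|\cdot|_1$. In addition, $\Vert\cdot\Vert$ is an arbitrary fixed norm on $\R^d$, with dual norm $\Vert\cdot\Vert_*$, and
\[
V:=\operatorname{vol}\{\xi\in\R^d:\Vert\xi\Vert\le1\},\qquad \mathcal T:=\{x+\ii y\in\C^d:\Vert y\Vert_*<1\}.
\]

A \emph{weight} is a function $w:\Z^d\to[1,\infty)$ with $w(0)=1$, $w(-k)=w(k)$ and $w(k+l)\le w(k)w(l)$. The functions with
\[
\Vert f\Vert_w:=\sum_{k\in\Z^d}w(k)|\widehat f(k)|<\infty
\]
form a Banach algebra $\A$, in which trigonometric polynomials are dense. We use the same norm for vector-valued and matrix-valued functions, measuring their coefficients in the Euclidean norm and the operator norm. Note that
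\begin{equation}\label{EqTail}
S_\Lambda f=S_\Lambda g\quad\Longrightarrow\quad\Vert f-g\Vert_\infty\le\frac{\Vert f-g\Vert_w}{\inf_{k\notin\Lambda}w(k)}.
\end{equation}

A \emph{walk} of length $N$ is a sequence $k_0=0,k_1,\dots,k_N$ in $\Z^d$ with $|k_l-k_{l-1}|_1=1$. It is \emph{closed} if $k_N=0$. It \emph{covers} $\Lambda$ if $\Lambda\subseteq\{\pm k_0,\dots,\pm k_N\}$. Logarithms are natural, and $d$ is fixed in all asymptotic statements.

\subsection{Outline}

Section~2 defines the QNNs, and Section~3 states the main results. Section~4 describes the resulting algorithm and treats the heat equation. Sections~5--8 contain the proofs.

\section{Construction of quantum neural networks}

\subsection{Single-qubit QNN}

Let $Y,Z$ be the Pauli matrices, $R_Y(\theta):=e^{-\ii\theta Y/2}$ and $R_Z(\theta):=e^{-\ii\theta Z/2}$. A \emph{single-qubit QNN with $N$ uploads} and its \emph{output} are given by
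\begin{equation}\label{EqQNN}
U(x):=R_Y(\theta_0)\prod_{l=1}^NR_Z(x_{j_l})R_Z(\phi_l)R_Y(\theta_l),\qquad g(x):=\bra0U(x)^\dagger ZU(x)\ket0,
\end{equation}
where $j_1,\dots,j_N\in\{1,\dots,d\}$. There are $2N+1$ real parameters, and the input is not preprocessed. The output is a real trigonometric polynomial with spectrum in $\{|k|_1\le N\}$.

In \cite{nst25} the output is an amplitude. Since $g=\bra0ZU^\dagger ZU\ket0$, our output is also the amplitude of a single-qubit circuit with $2N$ uploads and the same free parameters.

\subsection{Rotations of the Bloch sphere}\label{SecBloch}

Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, let $J_i$ be the matrix of $y\mapsto e_i\times y$, and put $\Zr(\theta):=\exp(\theta J_3)$. The standard homomorphism $SU(2)\to SO(3)$ sends $R_Z(\theta)$ to $\Zr(\theta)$ and $R_Y(\theta)$ to $\exp(\theta J_2)$. If it sends $U$ to $W$, then $g=e_3^\top We_3$.

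A \emph{word of length $N$} is a product of arbitrary constant rotations and $N$ factors of the form $\Zr(x_j)$. Since $\Zr(-x_j)$ is conjugate to $\Zr(x_j)$ by a constant rotation, the transpose of a word is a word of the same length, and $\Zr(k\cdot x)$ is a word of length $|k|_1$.

If we write the constant rotations in Euler angles and merge adjacent rotations about $e_3$, a word of length $N$ is described by $2N+3$ angles. The two outermost rotations fix $e_3$. Hence, for every word $W$ of length $N$ and all constant unit vectors $a,b$, the function $a^\top Wb$ is the output of a QNN \eqref{EqQNN} with $N$ uploads.

\subsection{General QNN}\label{SecGeneral}

For the lower bound we allow much more. An \emph{architecture} with parameters $\theta_1,\dots,\theta_P\in\R$ is a circuit $U_\theta(x)$ on any number of qubits. It consists of arbitrary fixed unitaries, which may depend on $x$ in any way, and of \emph{trainable gates}
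\[
\exp(-\ii\theta_a\sigma/2)\qquad\text{or}\qquad\exp(-\ii\theta_ax_j\sigma/2),
\]
where $\sigma$ is a Hermitian unitary that may vary from gate to gate. A parameter may occur in many gates, provided that they are all of the first kind or all of the second kind. The output is
\[
c\bra0U_\theta(x)^\dagger OU_\theta(x)\ket0\qquad\text{or}\qquad c\,\re\bra0U_\theta(x)\ket0,
\]
where the observable $O$ is fixed and $c\in\R$ is arbitrary. This output need not be periodic, and its error is measured on $[0,2\pi]^d$.

A \emph{single-qubit QNN with shared parameters} is an architecture on one qubit with output $\bra0U^\dagger ZU\ket0$, in which $x$ enters only through uploads $R_Z(x_j)$ and each parameter occurs at most twice.

\section{Main results}

\subsection{Interpolation of Fourier coefficients}

Our first result is the multivariate counterpart of the univariate representation theorem of \cite{yu22,wang23}.

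\begin{theorem}\label{ThmInterp}
Let $w$ be a weight and let $f\in\A$ be real-valued.
\begin{enumerate}
\item Let $c>0$ satisfy $c\ge4\Vert f\Vert_w$. If a finite symmetric set $\Lambda$ is covered by a walk of length $N$, then there is a single-qubit QNN with $N$ uploads whose output $g$ satisfies
\[
S_\Lambda(cg)=S_\Lambda f\qquad\text{and}\qquad\Vert f-cg\Vert_w\le2\Vert f\Vert_w.
\]
For a box $\Lambda=\prod_{j=1}^d\{-n_j,\dots,n_j\}$ one can take $N=(|\Lambda|-1)/2$, so that the QNN has exactly $|\Lambda|$ parameters.
\item Suppose that $f=\sin\varphi$, where $\varphi\in\A$ is real-valued and $\cos\varphi$ is invertible in $\A$. For every $\delta>0$ there is $N_0=N_0(f,w,\delta)$ with the following property. If a finite symmetric set $\Lambda$ is covered by a closed walk of length $N$, then there is a single-qubit QNN with $N+N_0$ uploads whose output $g$ satisfies
\[
S_\Lambda g=S_\Lambda f\qquad\text{and}\qquad\Vert f-g\Vert_w\le\delta.
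\]
\end{enumerate}
\end{theorem}

Neither $c$ nor $N_0$ depends on $\Lambda$. By \eqref{EqTail}, the uniform error is therefore $\mathcal O(1/\inf_{k\notin\Lambda}w(k))$.

\begin{remark}[\textbf{Subexponential weights}]\label{RemGRS}
Suppose that $w(nk)^{1/n}\to1$ for every $k$. Then the hypothesis of (ii) holds whenever $\Vert f\Vert_\infty<1$. Indeed, a character $\chi$ of $\A$ satisfies $|\chi(e^{\pm\ii k\cdot x})|^n\le w(nk)$ for all $n$, so it is evaluation at a real point. The holomorphic functional calculus then shows that $\arcsin f$ and $(1-f^2)^{-1/2}$ belong to $\A$.
\end{remark}

\subsection{Approximation rates for analytic and Gevrey functions}

We consider real functions satisfying
\begin{equation}\label{EqClass}
\Vert f\Vert_\infty<1\qquad\text{and}\qquad\limsup_{\Vert k\Vert\to\infty}\frac{\log|\widehat f(k)|}{\Vert k\Vert^\gamma}\le-1.
\end{equation}
For $\gamma<1$ these are Gevrey functions. For $\gamma=1$ the second condition says that $f$ extends holomorphically to the tube $\mathcal T$.

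\begin{theorem}\label{ThmUpper}
Let $d\ge2$ and $0<\gamma\le1$, and let $f$ satisfy \eqref{EqClass}. As $\epsilon\to0$, the following hold.
\begin{enumerate}
\item There is a single-qubit QNN with shared parameters whose output satisfies $\Vert f-g\Vert_\infty\le\epsilon$, and whose numbers of parameters and of uploads are both at most
\[
(V+o(1))\log^{d/\gamma}(1/\epsilon).
\]
\item Suppose that $\gamma<1$, or that $\gamma=1$ and $f$ omits the values $\pm1$ on $\mathcal T$. Then no sharing is needed: the same error is attained by a QNN \eqref{EqQNN} with at most $(V/2+o(1))\log^{d/\gamma}(1/\epsilon)$ uploads.
\end{enumerate}
\end{theorem}

These bounds are sharp for almost every function in the following sense. For $\gamma>0$ let
\begin{equation}\label{EqRandom}
\widehat f(k):=\rho_k\,(\xi_k+\ii\xi_k'),\qquad\rho_k:=A(1+|k|)^{-d-1}e^{-\Vert k\Vert^\gamma}.
\end{equation}
Here $\xi_{-k}=\xi_k$ and $\xi'_{-k}=-\xi'_k$, and apart from these relations the variables are independent and uniform on $[-1,1]$. We fix $A>0$ with $2A\sum_k(1+|k|)^{-d-1}<1$. Then $f$ satisfies \eqref{EqClass}, and for $\gamma=1$ we also have $|f|<1$ on $\mathcal T$.

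\begin{theorem}\label{ThmLower}
Let $\gamma>0$. For each $m\in\mathbb N$ let $\mathfrak A_m$ be a finite family of architectures, each with at most $T_m$ trainable gates, where
\[
\log T_m=o(m)\qquad\text{and}\qquad\log|\mathfrak A_m|=o(m^{1+d/\gamma}).
\]
Let $P_m(f)$ be the least number of parameters of an architecture in $\mathfrak A_m$ that has an output within uniform distance $e^{-m}$ of $f$, with $P_m(f)=\infty$ if there is none. Then the random function \eqref{EqRandom} almost surely satisfies
\[
\liminf_{m\to\infty}\frac{P_m(f)}{m^{d/\gamma}}\ge V.
\]
\end{theorem}

\begin{remark}[\textbf{Complexity analysis}]
Some bound on $|\mathfrak A_m|$ is necessary, since otherwise $f$ could be stored in the fixed gates. Our bound allows the layout of the circuit to depend on $f$. For example, $\mathfrak A_m$ may contain all circuits with $o(m^{1+d/\gamma}/\log m)$ gates chosen among uploads, trainable Pauli rotations and a finite set of two-qubit gates, followed by a Pauli measurement. It may also contain all QNNs \eqref{EqQNN} with $N\le Vm^{d/\gamma}$. Thus, for $d\ge2$, $\gamma\le1$ and almost every $f$, the least number of uploads for which \eqref{EqQNN} attains error $\epsilon$ is
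\[
\big(\tfrac V2+o(1)\big)\log^{d/\gamma}(1/\epsilon).
\]
The formula in the introduction is the case $\gamma=1$ and $\Vert k\Vert=a|k|_1$, in which $V=(2/a)^d/d!$.
\end{remark}

\begin{remark}[\textbf{Comparison with previous works}]
For analytic $f$, \cite[Theorem~3.4]{nst25} gives $\mathcal O(\epsilon^{-(d+1)/k})$ parameters for every fixed $k$. Applying the circuit of \cite{nst25} to a Fourier partial sum instead gives $\mathcal O(\log^{d+1}(1/\epsilon))$. Applying the circuit of \cite[Theorem~3]{jing26} gives the order $\log^d(1/\epsilon)$, with about two rotations for each frequency in a box. It uses a growing number of qubits and is normalized by the $\ell^1$-norm of the coefficients. To our knowledge, the order $\log^d(1/\epsilon)$ was not known on a bounded number of qubits, and the optimal constant was not known for any multivariate QNN model.
\end{remark}

\subsection{Limits of a single qubit}

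The last theorem shows that interpolation cannot be replaced by equality, however deep the circuit is.

\begin{theorem}\label{ThmLimits}
Let $d\ge2$ and let $p$ be a real trigonometric polynomial.
\begin{enumerate}
\item If $p$ is the output of a single-qubit QNN, then it is the output of one in which each $x_j$ is uploaded exactly $\deg_{x_j}p$ times. Hence, for $n\ge1$, the outputs form a set of dimension at most $2dn+1$ in the $(2n+1)^d$-dimensional space of polynomials of degree at most $n$ in each variable.
\item Suppose that $1-p$ is irreducible as a Laurent polynomial in $e^{\ii x_1},\dots,e^{\ii x_d}$ over $\C$. Then there is $C>0$ such that the output $g$ of every single-qubit QNN with $N$ uploads satisfies $\Vert p-g\Vert_\infty\ge e^{-C(N+1)}$.
\end{enumerate}
\end{theorem}

Part (ii) applies, for example, to $p=(\cos x_1+\cos x_2)/3$. It shows that the upload bounds of Theorem~\ref{ThmUpper} are false for $\gamma>d$.

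\section{Algorithm and the heat equation}

\subsection{Computing the parameters}

The proof of Theorem~\ref{ThmInterp}(i) is constructive. In \eqref{EqR} below, we attach explicit gates to every real polynomial $u$ with spectrum in $\Lambda$. Let $g_u$ be the output of the resulting QNN. The algorithm is as follows.
\begin{enumerate}
\item Choose a walk that covers $\Lambda$, and set $u:=0$.
\item Compute $S_\Lambda g_u$ by multiplying out the circuit.
\item Replace $u$ by $u+S_\Lambda(f/c-g_u)$ and return to (ii).
\end{enumerate}
Each iteration takes polynomially many arithmetic operations in $N$, and it at least halves the $\Vert\cdot\Vert_w$-distance of $u$ to the solution. The order of the uploads depends only on the walk.

\subsection{The heat equation}

The multivariate example in \cite{nst25} is the solution $f$ of the heat equation at a time $t>0$, with periodic initial data bounded by one. It satisfies $|\widehat f(k)|\le e^{-t|k|^2}$. The function $e^{t|k|^2}$ is not a weight, but our method still gives nearly the optimal exponent.

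\begin{corollary}\label{CorHeat}
Let $d\ge2$ and $t>0$, and let $f$ be real with $\Vert f\Vert_\infty<1$ and $|\widehat f(k)|\le e^{-t|k|^2}$. Then a single-qubit QNN attains $\Vert f-g\Vert_\infty\le\epsilon$ with $\mathcal O(\log^{\beta}(1/\epsilon))$ uploads and parameters, where
\[
\beta:=\frac{d(d+1)}{2d-1}\le\frac d2+1.
\]
\end{corollary}

By Theorem~\ref{ThmLower} with $\gamma=2$, the exponent cannot be smaller than $d/2$. We do not determine the optimal single-qubit exponent for this class. We also leave open whether the hypothesis on the values $\pm1$ can be removed from Theorem~\ref{ThmUpper}(ii).

\section{Proof of Theorem~\ref{ThmInterp}}

We first build a circuit that depends on a polynomial $u$ and moves the Bloch vector $e_2$ to $e_2+ue_3$, up to terms of higher order. All estimates are independent of the walk. We then solve for $u$ by a contraction.

\subsection{The circuit of a walk}

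Let $k_0,\dots,k_N$ cover the finite symmetric set $\Lambda$. Let $X_\Lambda$ be the real vector space of real trigonometric polynomials with spectrum in $\Lambda$. For $u\in X_\Lambda$ put $z_0:=\widehat u(0)$. For $l\ge1$ put $z_l:=2\widehat u(k_l)$ if neither $k_l$ nor $-k_l$ occurs earlier in the walk, and $z_l:=0$ otherwise. Then
\begin{equation}\label{EqZl}
\sum_{l=0}^N\re\big(z_le^{\ii k_l\cdot x}\big)=u(x),\qquad\sum_{l=0}^Nw(k_l)|z_l|=\Vert u\Vert_w.
\end{equation}
For $z\in\C$ let $J(z):=(\re z)J_1+(\im z)J_2$. Define
\begin{equation}\label{EqR}
\Omega_l(u):=J\big(z_le^{\ii k_l\cdot x}\big),\qquad R(u):=e^{\Omega_N(u)}\cdots e^{\Omega_0(u)},\qquad\nu(u):=R(u)e_2.
\end{equation}
Since $\Zr(\theta)J(z)\Zr(-\theta)=J(e^{\ii\theta}z)$, we have
\[
R(u)=\Zr(k_N\cdot x)\,e^{J(z_N)}\,\Zr\big((k_{N-1}-k_N)\cdot x\big)\,e^{J(z_{N-1})}\cdots\Zr\big((k_0-k_1)\cdot x\big)\,e^{J(z_0)}.
\]
Thus $\Zr(-k_N\cdot x)R(u)$ is a word of length $N$. If the walk is closed, so is $R(u)$.

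\begin{lemma}\label{LemLinear}
Write $\nu(u)=e_2+ue_3+E(u)$, and let $E_3$ be the third component of $E$. Then $E(0)=0$. For $0<\rho\le1/2$ and $u,u'\in X_\Lambda$ with $\Vert u\Vert_w,\Vert u'\Vert_w\le\rho$, we have
\[
\Vert E(u)-E(u')\Vert_w\le3\rho\Vert u-u'\Vert_w,\qquad\Vert E_3(u)-E_3(u')\Vert_w\le\tfrac12\Vert u-u'\Vert_w.
\]
\end{lemma}

\begin{proof}
We have $J(z)=\frac z2(J_1-\ii J_2)+\frac{\bar z}2(J_1+\ii J_2)$, and the matrices $J_1\pm\ii J_2$ have operator norm $\sqrt2$. By \eqref{EqZl}, it follows that $\sum_l\Vert\Omega_l(u)\Vert_w\le\sqrt2\Vert u\Vert_w$.

Expand the exponentials in \eqref{EqR}, and let $R_j(u)$ be the part of $R(u)$ that is homogeneous of degree $j$ in $u$. Bounding every factor by its norm, we see that the derivative of $R_j$ at $u$ in the direction $h$ has norm at most
\[
\frac{d}{ds}\Big|_{s=0}\frac1{j!}\Big(\sum_l\big(\Vert\Omega_l(u)\Vert_w+s\Vert\Omega_l(h)\Vert_w\big)\Big)^j\le\frac{\sqrt2\,(\sqrt2\rho)^{j-1}}{(j-1)!}\Vert h\Vert_w.
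\]
Since $J_1e_2=e_3$ and $J_2e_2=0$, \eqref{EqZl} gives $R_1(u)e_2=ue_3$. Hence $E=\sum_{j\ge2}R_je_2$. Its Lipschitz constant on the ball of radius $\rho$ is at most $\sqrt2(e^{\sqrt2\rho}-1)\le3\rho$.

Each $J(z)$ maps $e_3$ into $\operatorname{span}(e_1,e_2)$, and maps that plane into $\R e_3$. So only odd $j\ge3$ contribute to $E_3$. Its Lipschitz constant is therefore at most $\sqrt2(\cosh(1/\sqrt2)-1)<1/2$.
\end{proof}

\begin{lemma}\label{LemWalk}
\begin{enumerate}
\item A box $\Lambda=\prod_j\{-n_j,\dots,n_j\}$ is covered by a walk of length $(|\Lambda|-1)/2$.
\item For $d\ge2$, the set $\{k\in\Z^d:\Vert k\Vert\le n\}$ is covered by a closed walk of length at most $(V/2+o(1))n^d$ as $n\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We claim that a box with $M$ points has an enumeration $\pi(i)$, $|i|\le(M-1)/2$, in which consecutive points are neighbors and $\pi(-i)=-\pi(i)$. This is clear for $d=1$. Given such a $\pi$, the formula $\pi'(jM+i):=((-1)^j\pi(i),j)$ defines one for a box with one more coordinate. The points with nonnegative index form the required walk.

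(ii) Tile $\Z^d$ by cubes of side $\lceil n^{2/3}\rceil$. There are $\mathcal O(n^{d/3})$ cubes that meet $\{\Vert k\Vert\le n,\ k_d\ge0\}$, and together they contain $(V/2+o(1))n^d$ points. Traverse each of them by a path that visits every point once. Join these paths to each other, and the two ends to the origin, with $\mathcal O(n)$ steps each. This adds $\mathcal O(n^{1+d/3})=o(n^d)$ steps.
\end{proof}

\subsection{Interpolation by a quantum neural network}

\begin{lemma}\label{LemFix}
Let $\kappa,\rho>0$. Let $G$ map the ball $\{u\in X_\Lambda:\Vert u\Vert_w\le\rho\}$ to real functions in $\A$, and suppose that
\begin{equation}\label{EqContr}
\Vert G(u)-G(u')-\kappa(u-u')\Vert_w\le\tfrac\kappa2\Vert u-u'\Vert_w.
\end{equation}
If $f$ is real and $\Vert f-G(0)\Vert_w\le\kappa\rho/2$, then some $u$ in the ball satisfies
\[
S_\Lambda G(u)=S_\Lambda f\qquad\text{and}\qquad\Vert f-G(u)\Vert_w\le2\Vert f-G(0)\Vert_w.
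\]
\end{lemma}

\begin{proof}
The projections $S_\Lambda$ and $I-S_\Lambda$ have norm at most one on $\A$. Hence the map $u\mapsto u+\kappa^{-1}S_\Lambda(f-G(u))$ has Lipschitz constant at most $1/2$, and it maps the ball into itself. Its fixed point satisfies $S_\Lambda G(u)=S_\Lambda f$ and $\Vert u\Vert_w\le2\kappa^{-1}\Vert f-G(0)\Vert_w$. As $(I-S_\Lambda)u=0$, we have
\[
f-G(u)=(I-S_\Lambda)\Big(f-G(0)-\big(G(u)-G(0)-\kappa u\big)\Big).
\]
The estimate now follows from \eqref{EqContr}.
\end{proof}

For part (ii) we need a qualitative density statement in the norm of $\A$.

\begin{lemma}\label{LemDense}
Let $\mathcal W$ be the closure of the set of words in the norm $\Vert\cdot\Vert_w$. Then $\mathcal W$ is closed under products, and it contains $\exp(\varphi J_i)$ for every real $\varphi\in\A$ and $i=1,2,3$.
\end{lemma}

\begin{proof}
The first claim follows from the continuity of multiplication. Let $\mathfrak g$ be the set of matrices $H$ over $\A$ such that $\exp(sH)\in\mathcal W$ for all $s\in\R$. The Lie product formula holds in every unital Banach algebra, so $\mathfrak g$ is a closed real vector space. It is invariant under conjugation by constant rotations.

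It contains $J(ze^{\ii k\cdot x})$, because $\exp(sJ(ze^{\ii k\cdot x}))=\Zr(k\cdot x)e^{sJ(z)}\Zr(-k\cdot x)$ is a word. Hence it contains
\[
J(ze^{\ii k\cdot x})+J(\bar ze^{-\ii k\cdot x})=2\re(ze^{\ii k\cdot x})J_1.
\]
By density it contains $\varphi J_1$, and by conjugation also $\varphi J_2$ and $\varphi J_3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmInterp}]
(i) Let $G(u):=e_3^\top\nu(u)=u+E_3(u)$. Since $e_3^\top\Zr(-k_N\cdot x)=e_3^\top$, this is the output of a QNN with $N$ uploads. By Lemma~\ref{LemLinear}, \eqref{EqContr} holds with $\kappa=1$ and $\rho=1/2$. Apply Lemma~\ref{LemFix} to $f/c$, whose norm is at most $1/4$. The statement about boxes follows from Lemma~\ref{LemWalk}(i).

(ii) We measure $\nu(u)$ along a direction whose second component is close to $f$ and whose third component is nearly constant. The derivative of the output with respect to $u$ is then close to a multiple of the identity, for every $\Lambda$.

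Choose $\kappa>0$ with $\kappa\Vert1/\cos\varphi\Vert_w<1$. The power series of the arcsine defines a real function $\psi:=\arcsin(\kappa/\cos\varphi)\in\A$. Put
\[
y^*:=\exp(-\psi J_2)\exp(\varphi J_3)e_1=(\cos\varphi\cos\psi,\ f,\ \kappa)^\top.
\]
Fix $\rho\in(0,1/2]$ with $3\rho(\Vert y^*\Vert_w+1)\le\kappa/4$. By Lemma~\ref{LemDense}, there is a word $W$ such that $y:=We_1$ satisfies
\[
\Vert y-y^*\Vert_w\le\min\{1,\ \kappa/4,\ \kappa\rho/2,\ \delta/2\}.
\]
Let $N_0$ be its length. None of these choices involves $\Lambda$.

For a closed walk, $G(u):=y^\top\nu(u)=e_1^\top W^\top R(u)e_2$ is the output of a QNN with $N+N_0$ uploads. Moreover,
\[
G(u)=y_2+\kappa u+(y_3-\kappa)u+y^\top E(u).
\]
By our choices and Lemma~\ref{LemLinear}, each of the last two terms has Lipschitz constant at most $\kappa/4$ on the ball of radius $\rho$. So \eqref{EqContr} holds. Finally, $\Vert f-G(0)\Vert_w=\Vert f-y_2\Vert_w\le\min\{\kappa\rho/2,\delta/2\}$, and Lemma~\ref{LemFix} completes the proof.
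\end{proof}

\section{Proof of Theorem~\ref{ThmUpper} and Corollary~\ref{CorHeat}}

Part (ii) of Theorem~\ref{ThmUpper} will follow directly from Theorem~\ref{ThmInterp}. Part (i) needs a further construction. If $f$ takes the value $1$ or $-1$ at a complex point of $\mathcal T$, then $\arcsin f$ may branch there and decay more slowly in frequency than $f$. We will use the circuit $R(u)$ twice, in such a way that the branching cancels from the output.

\subsection{Functions of a trigonometric polynomial}

We recall the univariate theorem.

\begin{proposition}[{\cite[Corollary~2]{wang23}, see also \cite[Proposition~5.4]{nst25}}]\label{PropQSP}
Let $T$ be a complex trigonometric polynomial in one variable $\theta$, of degree at most $L$, with $|T|\le1$. Then there is a product $U(\theta)$ of constant matrices in $SU(2)$ and $2L$ factors $R_Z(\theta)$ such that $\bra0U(\theta)\ket0=T(\theta)$.
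\end{proposition}

For $\alpha\in\R$, the squared operator norm of $U(\theta)-R_Z(\alpha)$ equals $2-2\re(T(\theta)e^{\ii\alpha/2})$. Hence the corresponding word $W$ of length $2L$ satisfies
\begin{equation}\label{EqPhase}
\Vert W(\theta)-\Zr(\alpha)\Vert_{\mathrm{op}}\le3\,\big|T(\theta)-e^{-\ii\alpha/2}\big|^{1/2}.
\end{equation}
For a trigonometric polynomial $p$ with $\Vert p\Vert_\infty\le1$ and for $m\ge2$, put
\[
K(p,m):=1+m^2\sum_{k:\,\widehat p(k)\ne0}\frac{|k|_1}{\log(m/|\widehat p(k)|)}.
\]
For fixed $p$ we have $K(p,m)=\mathcal O(m^2/\log m)$. The logarithmic gain is needed when $d=2$.

\begin{lemma}\label{LemArccos}
For every $\tau\in(0,1)$ there are $C$ and $m_0$ with the following property. Let $m\ge m_0$, and let $p$ be a real trigonometric polynomial with $\Vert p\Vert_\infty\le\tau$ and at most $e^m$ frequencies. Then $\Zr\big(\frac12\arccos(-p(x))\big)$ is within $e^{-m}$, uniformly in $x$, of a word of length at most $CK(p,m)$.
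\end{lemma}

\begin{proof}
We first approximate $\Zr(p(x))$. Write $p$ as a constant plus terms $2b\cos\theta$, where $b=|\widehat p(k)|\le1$ and $\theta=k\cdot x+\arg\widehat p(k)$. The Taylor polynomial of degree $L$ of $e^{-\ii b\cos\theta}$, in the variable $b\cos\theta$, has error at most $b^{L+1}/(L+1)!$. This is at most $e^{-7m}$ as soon as $L+1\ge C'm/\log m$ or $L+1\ge7m/\log(1/b)$. So we can take $L=\mathcal O(m/\log(m/b))$.

Divide the Taylor polynomial by $1+e^{-7m}$ and apply \eqref{EqPhase}. For large $m$, this gives a word of length $2L|k|_1$ within $e^{-3m}$ of $\Zr(2b\cos\theta)$. The product of these words and a constant rotation is a word $W_1$ within $e^{-2m}$ of $\Zr(p(x))$. Its length is $\mathcal O(K(p,m)/m)$.

Next fix $\tau'\in(\tau,1)$, and put $I:=[-\sin\tau,\sin\tau]$ and $I':=[-\sin\tau',\sin\tau']$. The function
\[
h(y):=\exp\big(-\tfrac\ii4\arccos(-\arcsin y)\big)
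\]
is holomorphic near $I'$ and has modulus one on $I'$. By Bernstein's theorem on analytic functions, there is an algebraic polynomial $q$ of degree $\mathcal O(m)$ with $|q-h|\le e^{-4m}$ on $I'$. By Chebyshev's growth bound, $|q|\le e^{\mathcal O(m)}$ on $[-1,1]$.

Let $\chi$ be a Bernstein polynomial on $[-1,1]$ of the indicator function of a symmetric interval strictly between $I$ and $I'$. Then $0\le\chi\le1$. By Hoeffding's inequality, degree $\mathcal O(m)$ suffices to ensure $1-\chi\le e^{-4m}$ on $I$ and $\chi|q|\le1$ on $[-1,1]\setminus I'$. Thus
\[
T(\theta):=\frac{(q\chi)(\sin\theta)}{1+e^{-4m}}
\]
has degree $\mathcal O(m)$ and satisfies $|T|\le1$. For $|\theta|\le\tau$ it is within $3e^{-4m}$ of $\exp(-\frac\ii4\arccos(-\theta))$.

By \eqref{EqPhase}, there is a word in $\theta$ of length $\mathcal O(m)$ within $6e^{-2m}$ of $\Zr(\frac12\arccos(-\theta))$ for $|\theta|\le\tau$. Replace each of its factors $\Zr(\theta)$ by $W_1(x)$. The resulting word has length $\mathcal O(K(p,m))$ and error $\mathcal O(me^{-2m})$, which is at most $e^{-m}$ for large $m$.
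\end{proof}

\subsection{Error bound by a mirrored circuit}

\begin{proposition}\label{PropMirror}
For every $\tau\in(0,1)$ there are $c_0,C,m_0>0$ with the following property. Let $w$ be a weight, let $f\in\A$ be real, and let $m\ge m_0$. Let $f_0$ be a real trigonometric polynomial with at most $e^m$ frequencies such that
\begin{equation}\label{EqF0}
\Vert f_0\Vert_\infty\le\tau^2\qquad\text{and}\qquad(1+\Vert f_0\Vert_w)\,\Vert f-f_0\Vert_w\le c_0.
\end{equation}
Suppose that $\Lambda:=\{k:w(k)\le e^m\}$ is finite and is covered by a closed walk of length $N$. Then there is a single-qubit QNN with shared parameters whose output satisfies $\Vert f-g\Vert_\infty\le3e^{-m}$. Its numbers of uploads and of parameters are both at most $2N+CK(f_0,m)$.
\end{proposition}

\begin{proof}
Put $s:=\sqrt{1-\tau}$, $p:=f_0/\tau$ and $\alpha:=\frac12\arccos(-p)$. Define constant unit vectors by
\[
q:=\sqrt\tau\,e_1+se_2,\qquad q^\perp:=-se_1+\sqrt\tau\,e_2,\qquad a:=\frac{q+e_3}{\sqrt2},\qquad b:=\frac{q-e_3}{\sqrt2}.
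\]
The vectors $a,b,q^\perp$ are orthonormal. Let $y_\pm:=a\cos\alpha\pm b\sin\alpha$, and let $D:=2e_2e_2^\top-I$ be the rotation by $\pi$ about $e_2$. Consider
\[
G(u):=y_+^\top R(u)\,D\,R(u)^\top y_-.
\]
Writing $\nu=\nu(u)$, we have $R(u)DR(u)^\top=2\nu\nu^\top-I$. Since $|\nu|=1$ and $\cos2\alpha=-p$, it follows that
\begin{align*}
G(u)&=2\cos^2\alpha\,(a\cdot\nu)^2-2\sin^2\alpha\,(b\cdot\nu)^2-\cos2\alpha\\
&=(a\cdot\nu)^2-(b\cdot\nu)^2-\cos2\alpha\,(q^\perp\cdot\nu)^2\\
&=2(q\cdot\nu)(e_3\cdot\nu)+p\,(q^\perp\cdot\nu)^2.
\end{align*}
The function $\alpha$, which need not belong to $\A$, has disappeared. Substituting $\nu=e_2+ue_3+E$ gives
\[
G(u)=f_0+2su+2sE_3+2(q\cdot E)(u+E_3)+p\,\big(2\sqrt\tau\,q^\perp\cdot E+(q^\perp\cdot E)^2\big).
\]
By Lemma~\ref{LemLinear}, on the ball of radius $\rho\le1/2$ the map $E$ has Lipschitz constant at most $3\rho$, and $\Vert E\Vert_w\le3\rho^2$. Hence $G(u)-2su$ has Lipschitz constant at most $C_1\rho(1+\Vert f_0\Vert_w)$ there, where $C_1\ge2$ depends only on $\tau$. Set
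\[
\kappa:=2s,\qquad\rho:=\frac s{C_1(1+\Vert f_0\Vert_w)},\qquad c_0:=\frac{s^2}{C_1}\le\frac12.
\]
Then \eqref{EqContr} holds, and \eqref{EqF0} gives $\Vert f-G(0)\Vert_w\le\kappa\rho/2$. By Lemma~\ref{LemFix} and \eqref{EqTail}, there is $u\in X_\Lambda$ with $\Vert f-G(u)\Vert_\infty\le e^{-m}$.

It remains to implement $y_\pm$, and for this the supremum norm suffices. Let $B$ be the rotation with $Be_1=a$ and $Be_2=b$, so that $y_\pm=B\,\Zr(\pm\alpha)e_1$. Replace $\Zr(\alpha)$ by the word from Lemma~\ref{LemArccos} and $\Zr(-\alpha)$ by its transpose. This changes $G(u)$ by at most $2e^{-m}$. It costs $\mathcal O(K(p,m))$ uploads and parameters, and $K(p,m)\le2K(f_0,m)$ for $m\ge\tau^{-2}$. The words $R(u)$ and $R(u)^\top$ contain $2N$ uploads in total and share the same $2N+3$ angles.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmUpper}]
Fix $\lambda\in(0,1)$ and put $w(k):=\exp(\lambda\Vert k\Vert^\gamma)$. This is a weight because $\gamma\le1$, and $f\in\A$ by \eqref{EqClass}. Let $m:=\log(3/\epsilon)$ and $\Lambda:=\{k:w(k)\le e^m\}$. By Lemma~\ref{LemWalk}(ii), $\Lambda$ is covered by a closed walk of length
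\[
N\le(V/2+o(1))(m/\lambda)^{d/\gamma}.
\]
Since $\lambda<1$ is arbitrary, it suffices to obtain the bounds $2N+o(m^{d/\gamma})$ in (i) and $N+o(m^{d/\gamma})$ in (ii).

(i) Choose $\tau<1$ with $\Vert f\Vert_\infty<\tau^2$. The Fourier partial sums of $f$ converge in $\A$, so one of them satisfies \eqref{EqF0}. Call it $f_0$; it does not depend on $\epsilon$. Then $K(f_0,m)=o(m^2)$, and $d/\gamma\ge2$. Proposition~\ref{PropMirror} gives the claim.

(ii) We verify the hypothesis of Theorem~\ref{ThmInterp}(ii). For $\gamma<1$ this is Remark~\ref{RemGRS}. Let $\gamma=1$. The map $\sin:\C\setminus(\frac\pi2+\pi\Z)\to\C\setminus\{\pm1\}$ is a covering, and $\mathcal T$ is convex. Hence $\varphi:=\arcsin f$ extends from $\R^d$ to a holomorphic function on $\mathcal T$ with $\cos\varphi\ne0$. It is periodic by the identity theorem.

Shifting the contour of integration shows that the Fourier coefficients of a periodic holomorphic function on $\mathcal T$ are $\mathcal O(e^{-\lambda'\Vert k\Vert})$ for every $\lambda'<1$. So $\varphi$ and $1/\cos\varphi$ belong to $\A$. Theorem~\ref{ThmInterp}(ii) with $\delta=1$ and \eqref{EqTail} now give error at most $e^{-m}$ with $N+N_0$ uploads.
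\end{proof}

\begin{proof}[Proof of Corollary~\ref{CorHeat}]
Choose $\tau<1$ with $\Vert f\Vert_\infty<\tau^2$. For $r\ge1$, let $f_0$ be the Fourier partial sum over $|k|\le r$, and let $w(k):=\exp(tr|k|/4)$. Since $r|k|/4\le|k|^2/2+r^2/32$, we have
\[
\Vert f_0\Vert_w\le Ce^{tr^2/32},\qquad\Vert f-f_0\Vert_w\le e^{tr^2/32}\sum_{|k|>r}e^{-t|k|^2/2}\le Ce^{tr^2/32-tr^2/4}.
\]
Thus \eqref{EqF0} holds for all $r\ge r_0$, for some $r_0$ depending on $f$ and $t$.

Put $m:=\log(3/\epsilon)$ and $r:=r_0m^{(d-2)/(2d-1)}$. By Lemma~\ref{LemWalk}(ii), the set $\{k:w(k)\le e^m\}$ is covered by a closed walk of length $\mathcal O((m/r)^d)$. Moreover,
\[
K(f_0,m)\le1+m^2\sum_{0<|k|\le r}\frac{|k|_1}{t|k|^2}=\mathcal O(m^2r^{d-1}).
\]
Both quantities are $\mathcal O(m^\beta)$. Apply Proposition~\ref{PropMirror}, and bring the circuit into the form \eqref{EqQNN} as in Section~\ref{SecBloch}.
\end{proof}

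\section{Proof of Theorem~\ref{ThmLower}}

We use the following form of Warren's theorem.

\begin{proposition}[{\cite{warren68}, \cite[Corollary~2.1]{goldberg95}}]\label{PropWarren}
Consider $s$ real polynomials of degree at most $D\ge1$ in $n\le s$ variables. The vector of their signs, in $\{-1,0,1\}^s$, takes at most $(8eDs/n)^n$ values on $\R^n$.
\end{proposition}

Counting all distinguishable functions would lose a constant factor, since the low Fourier coefficients carry more digits than the high ones. We therefore resolve every coefficient to the same \emph{relative} accuracy.

\begin{proof}[Proof of Theorem~\ref{ThmLower}]
Fix $\eta\in(0,1/2)$ and put
\[
\Lambda:=\{k:\Vert k\Vert^\gamma\le(1-2\eta)m\},\qquad M:=|\Lambda|=(V+o(1))\big((1-2\eta)m\big)^{d/\gamma},\qquad B:=\lfloor e^{\eta m}/2\rfloor.
\]
For large $m$, we have $\rho_k\ge e^{-(1-\eta)m}$ on $\Lambda$. Choose an integer $n=\mathcal O(m^{1/\gamma})$ such that the points of $\Lambda$ are distinct modulo $n$. For a real function $h$ and $k\in\Lambda$, consider the normalized discrete Fourier coefficient
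\[
\frac1{\rho_kn^d}\sum_{l\in\{0,\dots,n-1\}^d}h(2\pi l/n)\,e^{-2\pi\ii k\cdot l/n}.
\]
Let $y(h)\in\R^M$ consist of the coefficient at $0$ and of the real and imaginary parts of the coefficients at one point of each pair $\pm k\ne0$. Then
\begin{equation}\label{EqClose}
\Vert f-g\Vert_\infty<2e^{-m}\quad\Longrightarrow\quad\max_i|y_i(f)-y_i(g)|\le1/B.
\end{equation}
Condition on the Fourier coefficients of $f$ outside $\Lambda$. Then $y(f)=\xi+y^0$, where $y^0$ is fixed and $\xi$ is uniform on $[-1,1]^M$.

Fix an architecture in $\mathfrak A_m$ with $P\le(1-\eta)M$ parameters. Put $\vartheta_a:=\theta_a/2$ for parameters in gates of the first kind, and $\vartheta_a:=\pi\theta_a/n$ for the others. At each grid point, the entries of a trainable gate are trigonometric polynomials of degree at most $n$ in one $\vartheta_a$. So, for an output $g$, each $y_i(g)$ is $c$ times a real trigonometric polynomial of degree at most $2nT_m$ in each $\vartheta_a$.

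Substitute $t_a:=\tan(\vartheta_a/2)$. The parameters for which this is undefined can be ignored, by continuity and because the hypothesis in \eqref{EqClose} is a strict inequality. After multiplication by the positive function $\prod_a(1+t_a^2)^{2nT_m}$, the $M(2B+3)$ expressions
\[
y_i(g)-y_i^0-j/B,\qquad1\le i\le M,\quad j\in\Z,\quad|j|\le B+1,
\]
become polynomials in $(t_1,\dots,t_P,c)$ of degree at most $4nT_mP+1=e^{o(m)}$. By Proposition~\ref{PropWarren}, they have at most $\exp\big((P+1)(\eta m+o(m))\big)$ sign vectors.

Suppose that $\Vert f-g\Vert_\infty<2e^{-m}$. By \eqref{EqClose}, all coordinates of $y(g)-y^0$ have absolute value at most $1+1/B$. The sign vector of $g$ therefore determines a cube of side $1/B$ containing $y(g)-y^0$, and hence a cube of side $3/B$ containing $\xi$. So the probability that the architecture has such an output is at most
\[
\exp\big((P+1)(\eta m+o(m))\big)\Big(\frac3{2B}\Big)^M\le\exp\big(-(\eta^2-o(1))Mm\big).
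\]
This bound is uniform in the architecture and in $y^0$. Since $\log|\mathfrak A_m|=o(Mm)$, a bound of the same form holds after taking the union over $\mathfrak A_m$, and it is summable in $m$. By the Borel--Cantelli lemma, almost surely $P_m(f)>(1-\eta)M$ for all large $m$. Letting $\eta\to0$ along a sequence completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{ThmLimits}}

\subsection{Exact outputs}

We examine leading coefficients, as is done for amplitudes in \cite{rossi22,ito24}.

\begin{proof}[Proof of Theorem~\ref{ThmLimits}(i)]
Take a QNN with output $p$ and the fewest possible uploads. Suppose that it uploads $x_j$ exactly $r\ge1$ times. Then
\[
p=e_3^\top W_0\,\Zr(x_j)\,W_1\cdots\Zr(x_j)\,W_re_3,
\]
where the $W_i$ are words in the other variables. With $v:=(e_1-\ii e_2)/\sqrt2$ we have $\Zr(\theta)=e_3e_3^\top+e^{\ii\theta}vv^\dagger+e^{-\ii\theta}\bar vv^\top$. So the coefficient of $e^{\ii rx_j}$ in $p$ is
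\[
(e_3^\top W_0v)(v^\dagger W_1v)\cdots(v^\dagger W_{r-1}v)(v^\dagger W_re_3).
\]
If $\deg_{x_j}p<r$, then one of these factors vanishes identically, because trigonometric polynomials form an integral domain.

If it is the last factor, then $W_re_3=\pm e_3$, and the last upload of $x_j$ can be deleted. The first factor is treated in the same way. For the remaining factors, Euler angles show that every rotation $W$ satisfies $|v^\dagger Wv|=(1+e_3^\top We_3)/2$. So $v^\dagger W_iv=0$ implies $W_ie_3=-e_3$. Then $\Zr(x_j)W_i\Zr(x_j)=W_i$, and two uploads can be deleted.

Each case contradicts minimality, so $r=\deg_{x_j}p$. In particular, every output of degree at most $n$ in each variable comes from one of the finitely many circuits \eqref{EqQNN} with $N\le dn$. Each of them depends smoothly on at most $2dn+1$ parameters.
\end{proof}

\subsection{The exponential barrier}

\begin{proof}[Proof of Theorem~\ref{ThmLimits}(ii)]
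Regard $F:=1-p$ as a holomorphic function on $(\C/2\pi\Z)^d$. It satisfies $F(\bar x)=\overline{F(x)}$. Since $F$ is irreducible, $\{F=0,\ \nabla F\ne0\}$ is the smooth locus of an irreducible algebraic variety. This set is therefore nonempty and path connected, and it is invariant under conjugation. Choose a path $\zeta:[0,1]\to\{F=0,\ \nabla F\ne0\}$ with $\zeta(1)=\overline{\zeta(0)}$, and define the discs
\[
\Delta_s(z):=\zeta(s)+z\,\overline{\nabla F(\zeta(s))},\qquad|z|\le\rho,\quad s\in[0,1].
\]
They satisfy $\Delta_1(\bar z)=\overline{\Delta_0(z)}$. By compactness we can choose $\rho,\mu>0$ such that, for every $s$, the function $F\circ\Delta_s$ has exactly one zero in $|z|\le\rho$, counted with multiplicity, and has modulus at least $\mu$ on $|z|=\rho$.

Let $g$ be the output of \eqref{EqQNN}. For real $x$ we have $1-g=2|\bra1U\ket0|^2$. After removing a monomial with half-integer exponents from $\bra1U\ket0$, we obtain a trigonometric polynomial $Q$ with
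\[
1-g(x)=Q(x)\,Q^*(x)\quad\text{for all }x\in\C^d,\qquad\text{where }Q^*(x):=\overline{Q(\bar x)}.
\]
Suppose that $|p-g|<\mu$ on the boundaries of all the discs. By Rouch\'e's theorem, $QQ^*$ has exactly one zero in each disc and none on its boundary. By the argument principle, the number $n(s)$ of zeros of $Q\circ\Delta_s$ is then independent of $s$. The zeros of $Q^*\circ\Delta_0$ are the conjugates of those of $Q\circ\Delta_1$. Hence $1=n(0)+n(1)=2n(0)$, which is impossible.

Consequently $|p-g|\ge\mu$ at some point of a compact set that depends only on $p$. The spectrum of $p-g$ lies in $\{|k|_1\le N+n_0\}$, where $n_0$ depends only on $p$, and each Fourier coefficient is bounded by $\Vert p-g\Vert_\infty$. On that compact set we therefore have $|p-g|\le e^{C'(N+1)}\Vert p-g\Vert_\infty$, with $C'$ depending only on $p$. This completes the proof.
\end{proof}

\end{document}
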